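# Optimal Knock-Pick Planning for Tightly Packed Blocks in Bins and Among Fixed Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Shome showed that a matching computes the fewest knocks needed to clear identical grid-aligned blocks from an open table with a parallel gripper. This work asks what happens when some cells are walls or blocks that must stay in place. A knock is taken to need one empty adjacent cell, which leaves the open-table optimum unchanged. The matching formula is shown to extend to rectangular bins and to fail in general bins. For arbitrary obstacles, the optimum of every feasible instance equals the size of a minimum feedback arc set in a digraph of contacts. Exchanging obstacles with empty cells changes this size only by an explicit boundary term. Optimal plans can therefore be found in polynomial time whenever the blocks do not separate the obstacles, or do not separate the empty cells. Without these conditions the problem is NP-hard, but it has a polynomial-time approximation scheme.

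## 1 Introduction

Packed goods usually arrive in containers, and an order often calls for only some of them. A parallel gripper needs two opposite sides of an item to be free, and a wall obstructs a finger just as another item does. Unlike an item, the wall never goes away.

Lu and Shome [1] studied identical blocks on a tabletop grid, with a non-prehensile *knock* for use when no *pick* is possible. They proved that the minimum number of knocks equals the minimum number of single faces and adjacent pairs of faces needed to cover all faces. Here a *face* is a fully occupied $2\times2$ square. Bin clearing is one of their motivations, but their table has no walls, and their proof finds each knock by moving outward to open space. This leaves the question: *can optimal knock-pick plans still be computed efficiently when part of the scene cannot be moved?*

Obstacles create two difficulties. Blocks can be wedged without forming a face, so covering faces may not suffice. The only free space may also lie inside the packing, so a plan may have to dig outward.

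The knock of [1] sends a block along an empty ray to the edge of the workspace, where a bin has a wall. The present work instead uses a short knock into one empty adjacent cell. The two primitives have the same optimum on an open table (Lemma 1). For the short knock, this paper makes four contributions.

1. For every feasible instance, with arbitrary obstacles, the minimum number of knocks equals the minimum size of a feedback arc set of a *contact digraph* (Theorem 1).
2. Obstacles and empty cells can be exchanged (Theorem 2). Optimal planning is polynomial if either kind of cell is not separated by the blocks (Theorem 3). This includes bins of any shape with connected walls. It also includes any feasible selection from a stack layer without holes, however the remaining blocks are scattered.
3. In a rectangular bin that is not full, the matching formula of [1] holds once wall cells are counted in faces (Theorem 4).
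4. With arbitrary obstacles, optimal planning is NP-hard (Theorem 5), and the knock count can be approximated within $1+\varepsilon$ for every fixed $\varepsilon>0$ (Theorem 6).

## 2 Related Work

*Knock-Pick Planning.* The closest work is [1], which supplies the pick rule, the faces and the lower bound of Lemma 1. To the author's knowledge, the problem has not been studied with fixed obstacles. Using a short push to make room for a grasp is an established idea [2].

*Object Rearrangement.* Han et al. [3] relate tabletop rearrangement to feedback vertex sets, with arcs recording overlaps between start and goal poses. Clutter removal [4] and dense grid storage [5] have been studied under access constraints. The constraints here come from finger clearance.

*Feedback Sets.* Minimum feedback arc set is polynomial in planar digraphs and satisfies the min-max theorem of Lucchesi and Younger [6, 7]. Planar feedback vertex set reduces to it when each vertex has indegree or outdegree at most one, but is NP-complete when both may equal two [8]. Knock-pick planning lies between these cases: both degrees may equal two, but a vertex can be deleted only after one of them has dropped. Lemma 3 adapts the exchange across a balanced cut that Perrot and Pham [9] use for Eulerian digraphs. Their device of balancing a digraph with an extra vertex is also related to Theorem 2.

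*Domino Tilings.* The grid orientation used below is the one behind Thurston's height function [10]. Pachter and Kim [11] connect grid matchings with feedback sets in a different problem, that of forcing a matching.

## 3 Problem Formulation

The cells of $\mathbb Z^2$ are partitioned into a finite set $B$ of *blocks*, a set $W$ of *obstacles* and a set $E$ of *empty* cells. Cells of $B\cup W$ are *occupied*. Two cells are *adjacent* if they are at distance one. Write $N=|B|$. An instance $(B,W)$ is specified by $B$ and the types of the cells around it.

**Assumption 1 (Fixed obstacles).** Blocks are identical cubes that fill their cells. Every block must be removed, obstacles never move, and placement after removal is unconstrained.

**Assumption 2 (Short knock).** A block can be slid half a cell toward an empty adjacent cell. The fingers fit in the two resulting gaps, and the block is then picked.

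### 3.1 Manipulation primitives

For a block $v$, let $a(v)$ and $b(v)$ count its currently occupied horizontal and vertical neighbors. Put
$$\mu(v)=\min\{a(v),b(v)\}.$$

**Pick feasibility.** The block is *pickable* if $\mu(v)=0$.

**Knock feasibility.** The block is *knockable* if it has an empty neighbor, that is, if $\mu(v)\le1$.

In both cases its cell becomes empty.

**Definition 1 (Optimal KP planning).** A *plan* removes all blocks by feasible picks and knocks. The minimum number of knocks in a plan is $\kappa(B,W)$. The minimum number of actions is then $N+\kappa(B,W)$.

Call an instance *accessible* if every connected component of $B$ contains a knockable block. This is necessary for a plan to exist. It is preserved when a block is removed, since each new component touches the vacated cell. Hence a plan exists exactly when the instance is accessible.

## 4 Methodology

The analysis has four steps: (i) replace faces by more general obstructions called locks, (ii) convert any set of contacts meeting all locks into a plan, (iii) identify cases in which a smallest such set can be found efficiently, and (iv) settle the complexity of the general case.

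### 4.1 Faces and Locks

**Definition 2 (Contacts and faces).** A *contact* is a pair of adjacent occupied cells, at least one of which is a block. A *face* is a $2\times2$ set of occupied cells, at least one of which is a block. The *face graph* joins two faces if they share a contact. Let $\rho(B,W)$ be the number of faces minus the size of a maximum matching in this graph.

Cells are drawn as lattice points, so a face is a unit square and a contact is a unit segment. The number $\rho$ is the minimum size of a partition of the faces into singletons and adjacent pairs. Theorem 1 of [1] states that, without obstacles, the minimum number of knocks along empty rays is $\rho(B,\emptyset)$.

**Lemma 1 (Face bound, after [1]).** *Every accessible instance satisfies $\kappa\ge\rho$, with equality if $W=\emptyset$.*

*Proof.* A block in a face is not pickable. A knockable block lies in at most two faces, and if there are two, they share a contact. Grouping the faces by the knock that destroys them gives $\kappa\ge\rho$. A knock along an empty ray is also a short knock, so equality for $W=\emptyset$ follows from [1]. ∎

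**Definition 3 (Locks).** A *lock* is a lattice walk whose steps are alternately horizontal and vertical, of one of two kinds:

- a *closed* lock is a cycle of distinct blocks;
- an *open* lock runs from an obstacle cell, through one or more distinct blocks, to an obstacle cell, possibly the same one.

The first block removed from a lock must be knocked. Every closed lock has two successive horizontal steps in opposite directions, so it runs along three sides of a face. An open lock need not meet any face.

**Example 1 (Faces do not suffice).** Let $B=\{(1,0),(1,1)\}$ and
$$W=\{(x,y):x\le0,\ y\le0\}\cup\{(x,y):x\ge2,\ y\ge1\}.$$
There is no face, but $(0,0),(1,0),(1,1),(2,1)$ is a lock. A corridor-shaped bin with $k$ well-separated necks of this form has $\rho=0$ and $\kappa=k$.

**Definition 4 (Contact digraph).** Call a cell *even* or *odd* according to the sum of its coordinates. Direct horizontal contacts from odd to even and vertical contacts from even to odd. Merge all obstacles into one vertex $\omega$, keeping parallel arcs. The result is the digraph $D=D(B,W)$ on $B\cup\{\omega\}$.

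At each block, the contacts on one axis enter and those on the other axis leave. Therefore
$$\mu(v)=\min\{\operatorname{indeg}(v),\operatorname{outdeg}(v)\},$$
and the directed cycles of $D$ are exactly the locks. Removing a block deletes its vertex.

A *feedback arc set* is a set of arcs meeting every directed cycle. Its minimum size is denoted $\operatorname{fas}(D)$.

### 4.2 Optimal Knock Count and Feasibility

Let $\pi$ be any ordering of $B$, feasible or not. Let $a_\pi(v)$, $b_\pi(v)$ and $\mu_\pi(v)$ be the values at $v$ after its predecessors have been removed. Put
$$c(\pi)=\sum_{v\in B}\mu_\pi(v).$$
This relaxation allows a fully surrounded block to be extracted at cost two.

**Lemma 2 (Relaxed plans).** *The minimum of $c(\pi)$ is $\operatorname{fas}(D)$. Optimal orderings and minimum feedback arc sets can be converted into each other in linear time.*

*Proof.* Given $\pi$, select at each block the smaller of its two sets of remaining arcs, entering or leaving. This selects $c(\pi)$ arcs. Every directed cycle contains an arc selected at its first removed block.

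Conversely, let $A$ be a feedback arc set, and let $u_1,\dots,u_p,\omega,w_1,\dots,w_q$ be a topological order of $D-A$. All backward arcs belong to $A$. Take $\pi=(u_1,\dots,u_p,w_q,\dots,w_1)$. When $u_i$ is removed, its remaining entering arcs are backward. When $w_j$ is removed, its remaining leaving arcs are backward. No arc is counted twice, so $c(\pi)\le|A|$. ∎

The next lemma shows that extraction of a surrounded block is never needed.

**Lemma 3 (Existence of a feasible action).** *Suppose the instance is accessible, $B\ne\emptyset$, and an order of the vertices of $D$ has $k$ backward arcs. In $O(N)$ time one can find a knockable block $v$ and an order of $D-v$ with at most $k-\mu(v)$ backward arcs.*

*Proof.* Suppose some knockable block precedes $\omega$. Let $v$ be the first one, and let $X$ be its set of predecessors. Every vertex of $X$ is a surrounded block, with indegree and outdegree two. Hence equally many arcs enter and leave $X$.

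Move $X$ to the end of the order, keeping its internal order. The arcs entering $X$ become forward and those leaving $X$ become backward. There are thus still $k$ backward arcs. Now $v$ is first, so deleting it removes $\operatorname{indeg}(v)\ge\mu(v)$ of them.

If no knockable block precedes $\omega$, let $v$ be the last knockable block. Move its successors to the front and argue symmetrically. ∎

**Theorem 1 (Optimal knock count).** *Every accessible instance satisfies*
$$\kappa(B,W)=\operatorname{fas}(D(B,W)).$$
*Any feedback arc set $A$ can be converted in $O(N^2)$ time into a plan with at most $|A|$ knocks.*

*Proof.* A plan with removal order $\pi$ uses at least $c(\pi)$ knocks, so Lemma 2 gives $\kappa\ge\operatorname{fas}(D)$.

Conversely, start from a topological order of $D-A$ and apply Lemma 3 repeatedly. Pick $v$ if $\mu(v)=0$, and knock it otherwise. Accessibility is preserved. The number of backward arcs starts at no more than $|A|$, never increases, and falls with each knock. ∎

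The lower bound also holds if single blocks may be slid around and left in the scene. Order the blocks by the time they first move. A block whose first motion is a pick has $\mu_\pi=0$, and one whose first motion is a slide has $\mu_\pi\le1$. At least $\operatorname{fas}(D)$ slides are therefore needed.

### 4.3 Exchanging Obstacles and Empty Cells

The *exchanged instance* $(B,E)$ has the same blocks, with $E$ as its obstacles and $W$ as its empty cells. Let $p_W$ and $p_E$ count the block sides that face $W$ and $E$, respectively.

**Theorem 2 (Exchange).** *For every instance,*
$$\operatorname{fas}(D(B,W))=\operatorname{fas}(D(B,E))+\frac{p_W-p_E}{2}.$$
*An ordering minimizes $c$ in one instance exactly when its reverse minimizes $c$ in the other.*

*Proof.* Run $\pi$ in $(B,W)$ and its reverse in $(B,E)$. When a block $v$ is removed, each neighboring cell is occupied in exactly one of the two runs. The cost of $v$ in the second run is therefore
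$$\min\{2-a_\pi(v),\,2-b_\pi(v)\}=\mu_\pi(v)+2-a_\pi(v)-b_\pi(v).$$

Let $e$ be the number of contacts between two blocks. Each contact is counted once in $\sum_v(a_\pi(v)+b_\pi(v))$, so this sum is $e+p_W$. Counting block sides gives $4N=2e+p_W+p_E$. The second run thus costs
$$c(\pi)+2N-e-p_W=c(\pi)+\frac{p_E-p_W}{2}.$$
The difference does not depend on $\pi$. Apply Lemma 2 to both instances. ∎

**Definition 5 (Unseparated cells).** A set $X\subseteq\mathbb Z^2\setminus B$ is *unseparated* if any two of its cells that are adjacent to blocks can be joined by horizontal, vertical and diagonal steps through cells outside $B$.

Two published facts about planar digraphs are used next. The minimum size of a feedback arc set equals the maximum number of arc-disjoint directed cycles [6], and a minimum feedback arc set can be computed in polynomial time [7].

**Theorem 3 (Polynomial cases).** *For accessible instances in which $W$ or $E$ is unseparated, an optimal plan can be computed in polynomial time. If $W$ is unseparated, then $\kappa$ also equals the maximum number of locks no two of which share a contact.*

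*Proof.* Suppose $W$ is unseparated. Draw $D-\omega$ with unit segments. A step between two cells outside $B$ does not meet this drawing. All obstacle cells adjacent to blocks therefore lie in one region of the drawing, and the blocks they touch lie on its boundary. Placing $\omega$ in that region shows that $D$ is planar. Both claims follow from [6, 7] and Theorem 1.

If $E$ is unseparated, the same argument shows that $D(B,E)$ is planar. Compute a minimum feedback arc set there. Lemma 2 and Theorem 2 convert it into one for $D(B,W)$, and Theorem 1 gives the plan. The exchanged instance need not be accessible. ∎

The first case covers every bin whose walls and dividers are connected. The second covers the removal of a chosen set $B$ from a packing $B\cup W$ without holes. There the blocks left behind may form arbitrarily many islands.

### 4.4 Rectangular Bins via Matching

In this subsection, let
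$$H=\{1,\dots,m\}\times\{1,\dots,n\},\qquad W=\mathbb Z^2\setminus H,\qquad B\subsetneq H.$$
Such an instance is accessible because $H$ is connected. The unit squares with a corner in $H$ form an $(m+1)\times(n+1)$ grid graph $\Lambda$. A side shared by two of them has an end in $H$, so the face graph is an induced subgraph of $\Lambda$.

**Lemma 4 (An unmatched face can be reached).** *If the face graph has no perfect matching, then some maximum matching misses a face that contains a knockable block.*

*Proof.* Take a maximum matching and an unmatched face $f_0$. Let $Z$ be the set of faces reachable from $f_0$ by alternating paths of even length. Switching along such a path shows that each face of $Z$ is missed by some maximum matching.

The set $Z$ lies in one color class of $\Lambda$. Let $Y$ be its neighborhood in the face graph. Since there is no augmenting path, $Y$ is matched bijectively to $Z\setminus\{f_0\}$. Thus $|Y|=|Z|-1$.

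Suppose no face of $Z$ contains a knockable block. Let a square of $\Lambda$ share a side $uv$ with a face of $Z$, and let $u',v'$ be its other corners, adjacent to $u,v$ respectively. If $u$ is a block, it is surrounded, so $u'$ is occupied. If $u$ is a wall cell, then $v\in H$, and $u'$ lies in the same wall as $u$. The same holds for $v'$, so the square is a face. Hence $Y$ is the entire neighborhood of $Z$ in $\Lambda$.

Take a Hamiltonian path of $\Lambda$. At least $2|Z|-2=2|Y|$ of its edges meet $Z$, and all of them lead to $Y$. Consequently every path edge at $Y$ leads to $Z$. No path edge leaves $Z\cup Y$, so this set is all of $\Lambda$. Every square is then a face, which contradicts $B\ne H$. ∎

**Lemma 5 (A perfect matching breaks every lock).** *Given a perfect matching of the face graph, let $A$ be the set of contacts shared by matched faces. Then $A$ is a feedback arc set.*

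*Proof.* Every face has exactly one side in $A$, and both squares containing a side in $A$ are faces. Call a lock *surviving* if it avoids $A$.

Traverse a surviving lock $v_0,v_1,\dots$ in either direction. For a block $v_i$, let $q_i$ be the unit square containing $v_{i-1},v_i,v_{i+1}$. Call $i$ *leading* if the side of $q_i$ opposite to $v_{i-1}v_i$ belongs to $A$.

*Step 1: If $i$ is leading, then $v_{i+1}$ is a block and $v_{i+2}-v_{i+1}=v_i-v_{i-1}$. If $v_{i+2}$ is a block, then $i+2$ is also leading.*

Choose local coordinates with $v_{i-1}=(0,0)$, $v_i=(0,1)$ and $v_{i+1}=(1,1)$. The side from $(1,0)$ to $(1,1)$ is in $A$, so $[1,2]\times[0,1]$ is a face. If $v_{i+1}$ were a wall cell, its whole column would be wall, and this side would not be a contact. Hence $v_{i+1}$ is a block. The lock avoids $A$, so $v_{i+2}=(1,2)$.

Suppose $v_{i+2}$ is a block. There are two cases.

- If $v_{i+3}=(0,2)$, then $q_{i+2}$ is a face with three sides on the lock. Its left side must be in $A$.
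- If $v_{i+3}=(2,2)$, then $q_{i+2}=[1,2]^2$ is a face with its left and top sides on the lock. Its bottom side belongs to $[1,2]\times[0,1]$, whose only side in $A$ is the left one. The right side of $q_{i+2}$ must be in $A$.

In both cases $i+2$ is leading.

*Step 2: Every surviving lock joins opposite walls.*

A closed lock runs along three sides of a face, say through $v_{i-2},\dots,v_{i+1}$. If it survives, then $i$ is leading. By Step 1, every second step has the same direction, which is impossible on a cycle.

For a surviving open lock, the fourth corner of $q_1$ lies in the same wall as $v_0$. Thus $q_1$ is a face with two sides on the lock and one in the wall, so index $1$ is leading. By Step 1, all odd indices of blocks are leading, and every second step repeats the first. The lock can end only with such a step, so it ends in the opposite wall.

*Step 3: No lock survives.*

Otherwise, by symmetry, some surviving lock joins the bottom and top walls. Choose such a lock $P$ whose bottom end is furthest to the right. It has exactly one horizontal step in each row of $H$.

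Consider its step between $(x,y)$ and $(x+1,y)$. Traverse $P$ so that $(x,y)$ comes first. This cell has an odd index, which is leading by Step 2. The two squares to the right of the vertical step at $(x,y)$ are therefore matched faces. In particular, $(x+2,y)$ is occupied, and neither unit segment between $(x,y)$ and $(x+2,y)$ is in $A$.

It follows that every cell of $P$ has an occupied right neighbor, joined to it by a segment outside $A$. This also holds at the two wall ends. The square to the right of any vertical step of $P$ is thus a face whose left, top and bottom sides avoid $A$. It must be matched to its right neighbor.

Translate $P$ by $(2,0)$. Each vertical step becomes the right side of one of these matched pairs. The horizontal step between $(x,y)$ and $(x+1,y)$ becomes a horizontal side in the pair belonging to the vertical step at $(x+1,y)$. The translate therefore consists of sides of faces, avoids $A$, and lies in columns $3,\dots,m+1$.

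If it misses column $m+1$, it is a surviving lock further to the right than $P$. Otherwise it has a horizontal step from the right wall to a block. Following it from there to the next wall cell gives a surviving lock that starts in the right wall and does not reach the left wall. The first case contradicts the choice of $P$, and the second contradicts Step 2. ∎

**Theorem 4 (Rectangular bins).** *In a rectangular bin with at least one empty cell and no interior obstacles, $\kappa=\rho$. An optimal plan can be computed in $O(N^2)$ time.*

*Proof.* By Lemma 1 it suffices to prove $\kappa\le\rho$, by induction on $N$. If the face graph has a perfect matching, possibly empty, apply Lemma 5 and Theorem 1.

Otherwise take the matching, the unmatched face $f$ and the knockable block from Lemma 4. The matched pairs and unmatched faces partition the faces into $\rho$ parts. Knocking the block eliminates the part $\{f\}$ and can only shrink the others. Thus $\rho$ falls by at least one, and induction applies.

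A knock lowers $\rho$ by at most one, since the faces it destroys form a single admissible part. The inherited matching is therefore still maximum. The initial bipartite matching takes $O(N^2)$ time, and each application of Lemma 4 is one $O(N)$ search. ∎

### 4.5 Arbitrary Obstacles

**Theorem 5 (Hardness).** *Deciding whether $\kappa(B,W)\le k$ is NP-complete, even for accessible instances with $W$ finite.*

*Proof.* A plan is a certificate. For hardness, we reduce from vertex cover in cubic planar graphs, which is NP-hard [12]. Write $\tau$ for the vertex cover number.

*Construction.* Given such a graph $K$, compute a drawing of polynomial size with vertices at grid points and edges along internally disjoint grid paths [13]. Scale it by $12$, and call the points of $(12\mathbb Z)^2$ on the drawing *nodes*.

Replace each horizontal segment between consecutive nodes by one of the patterns in Fig. 1. Use the same patterns with the coordinates exchanged for vertical segments. The choice of pattern is made below.

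```
             plain segment                  twisted segment
y= 2   . . . . . . . . . . . . .      . . . . . . . # . . . . .
y= 1   . # # # # # . . . . . . .      . # # # Q Q t o J . . . .
y= 0   * o o o o o o o o o o o *      * o o s Q Q # . J o o o *
y=-1   . . . . . . # # # # # # .      . . . . . . . . . # # # .
```

**Fig. 1.** Columns are $x=0,\dots,12$. Stars are nodes, letters are blocks, and `#` marks an obstacle. Dots are cells that the pattern does not use.

Put a block at every node. A node where the drawing bends or branches is a *joint*. At every other node, add an obstacle above it if the drawing is horizontal there, or to its right if the drawing is vertical. All remaining cells are empty. Perpendicular patterns can share an obstacle at offset $\pm(1,1)$ from a node, while the cells at offsets $\pm(1,-1)$ stay empty.

Call a block *straight* unless it is a joint or lies in a set $Q$ or $J$. Every straight block has two collinear block neighbors, one obstacle neighbor and one empty neighbor. Joints and blocks of $J$ touch no obstacle.

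Define a graph $\Gamma$ on the straight blocks by joining:

1. adjacent straight blocks;
2. each horizontal neighbor of a joint to each of its vertical neighbors;
3. the two straight neighbors of each set $J$;
4. the blocks $s$ and $t$ of each twisted segment.

At a branching joint, call the neighbor that is alone on its axis the *stem*. Then $\Gamma$ is a subdivision of $K$ whose branch vertices are the stems.

A plain segment has eleven straight blocks and a twisted one has eight. Twist at most one segment per edge so that each edge of $K$ is subdivided an even number of times. Subdividing an edge twice raises $\tau$ by one [14], so
$$\tau(\Gamma)=\tau(K)+\tfrac12\bigl(|V(\Gamma)|-|V(K)|\bigr).$$
Let $g$ be the number of twisted segments. It remains to prove that $\kappa=\tau(\Gamma)+g$.

*Upper bound.* Knock all blocks of a minimum vertex cover of $\Gamma$. In each twisted segment, $s$ or $t$ is now gone. The set $Q$ and its adjacent cells are symmetric under a half-turn, so assume that $s$ is gone. Knock $(5,1)$, and then pick $(5,0)$, $(4,0)$ and $(4,1)$ in that order.

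At each joint, the cover contained all horizontal neighbors or all vertical neighbors, so the joint can be picked. Each set $J$ has lost a straight neighbor, so its blocks can be picked starting from that end. Every remaining straight block has now lost both block neighbors and can be picked. The plan uses $\tau(\Gamma)+g$ knocks.

*Lower bound.* Each edge of types 1–3 gives a lock, whose blocks are its two ends and the zero, one or two blocks between them. Each twisted segment also has locks with block sets
$$Q,\qquad\{s,(4,0),(4,1)\},\qquad\{t,(5,1),(5,0)\}.$$
Every plan knocks a block in each of these locks.

Given a plan, put all knocked straight blocks into a set $C$. For each knocked joint or block of $J$, add one straight block that covers all edges of $\Gamma$ defined there. At a branching joint, the stem does this. Finally, add $s$ for each twisted segment in which neither $s$ nor $t$ is knocked.

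The set $C$ is a vertex cover. Each $Q$ contains a knocked block, and it contains at least two whenever the last rule is used. The plan therefore has at least $|C|+g$ knocks. ∎

**Theorem 6 (Approximation).** *For every accessible instance and $0<\varepsilon\le1$, a plan with at most $(1+\varepsilon)\kappa$ knocks can be computed in time $2^{O(1/\varepsilon^2)}N+O(N^2)$.*

*Proof.* First pick exhaustively. This leaves $\operatorname{fas}(D)=\kappa$ unchanged, since pickable blocks lie on no directed cycle.

Call a remaining block *essential* if it lies in a face or has at least three contacts. Every other block has one entering and one leaving arc. Every directed cycle contains $\omega$ or an essential block, because closed locks meet faces. Suppress each inessential block by merging its two arcs into one. The resulting digraph $D'$ has $\operatorname{fas}(D')=\kappa$, and its feedback arc sets lift to $D$ without growing. Moreover, $D'-\omega$ is planar and has maximum degree at most four.

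*The number $N'$ of essential blocks is at most $106\kappa$.* Let $T$ be the set of blocks incident to a minimum feedback arc set of $D'$, so $|T|\le2\kappa$. Measure distances in the undirected graph underlying $D'-\omega$. A block in a face lies on a lock along the sides of that face, so it is within distance two of $T$.

Now let $v$ be essential and in no face. It has two occupied neighbors on one axis. Any block adjacent to $v$ on the other axis is not pickable, so one of its occupied neighbors would complete a face with $v$. All contacts of $v$ on this other axis are therefore with obstacles. In $D$, either all entering arcs of $v$ come from $\omega$, or all leaving arcs go to $\omega$.

Assume the former, as the other case is symmetric. Follow an arc of $D'$ from $v$ to a vertex $v'$.

- If $v'=\omega$, then $v\in T$.
- If $v'$ lies in a face, then $v$ is within distance three of $T$.
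- Otherwise $v'$ is essential, lies in no face, and is entered in $D$ from a block. Its leaving arcs go to $\omega$. Hence $\omega,v,v'$ form a cycle of $D'$, and $v$ or $v'$ belongs to $T$.

A ball of radius three has at most $1+4+12+36=53$ vertices, which proves the bound.

*Decomposition.* By Lipton and Tarjan [15], for any $r\ge1$ one can find, in $O(N'\log N')$ time, a set $S$ of $O(N'/\sqrt r)$ vertices whose deletion splits $D'-\omega$ into components of at most $r$ vertices.

Select all arcs incident to $S$ and all loops at $\omega$, and delete them. For each component together with $\omega$, select a minimum feedback arc set by dynamic programming over vertex subsets, in $2^{O(r)}$ time. Every remaining directed cycle lies in one such subgraph, so the selected arcs form a feedback arc set.

The subgraphs and the loops are arc-disjoint, so together they contribute at most $\kappa$ arcs. The arcs at $S$ number at most $4|S|=O(\kappa/\sqrt r)$. Take $r=\Theta(1/\varepsilon^2)$ and apply Theorem 1. ∎

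### 4.6 KP Solver With Obstacles

Algorithm 1 combines these steps. Its plan is optimal if line 1 or line 3 applies, and is otherwise within a factor $1+\varepsilon$ of the optimal knock count.

```
Algorithm 1  ObstacleKPSolver
Input: an accessible instance (B,W) and a tolerance ε
 1  if D(B,W) is planar then
 2      A ← a minimum feedback arc set of D(B,W)
 3  else if D(B,E) is planar then
 4      solve D(B,E); obtain A by Lemma 2 and Theorem 2
 5  else obtain A by Theorem 6
 6  σ ← a topological order of D(B,W) − A
 7  while B is not empty do
 8      if some knockable block precedes ω in σ then
 9          v ← the first one; move its predecessors to the end of σ
10      else
11          v ← the last knockable block; move its successors to the front
12      if μ(v) = 1 then knock v
13      pick v; delete it from B and σ
```

## 5 Results

The theorems give exact counts for two natural families. These values are derived by proof, and no simulations were run.

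**Corollary 1 (Snug containers).** *Let $B$ be connected, with total perimeter $p$, including the boundaries of any holes. Suppose exactly one block side faces an empty cell and all other boundary sides face obstacles. Then*
$$\kappa(B,W)=\kappa(B,\emptyset)+\frac p2-1.$$

*Proof.* In $D(B,E)$, the vertex $\omega$ has a single arc and lies on no cycle. Thus $\operatorname{fas}(D(B,E))=\kappa(B,\emptyset)$ by Theorem 1. Apply Theorems 1 and 2 with $p_W=p-1$ and $p_E=1$. ∎

**Corollary 2 (One empty corner).** *For $m,n\ge2$, let $B$ be an $m\times n$ rectangle with one corner removed. Clearing $B$ takes $\lceil((m-1)(n-1)-1)/2\rceil$ knocks on an open table, and $\lceil((m+1)(n+1)-4)/2\rceil$ knocks in an $m\times n$ bin.*

*Proof.* On the table, the face graph is a grid minus a corner, which is empty or has a Hamiltonian path. In the bin, it splits into a $2\times(n-1)$ grid and an $(m-1)\times(n+1)$ grid. In both cases a matching misses at most one face. Apply Lemma 1 and Theorem 4. ∎

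**Table 1.** Optimal knock counts for the grid sizes used in [1], with one corner empty.

| | 3×3 | 5×5 | 10×5 | 10×10 | 20×10 | 20×20 |
|---|---|---|---|---|---|---|
| open table | 2 | 8 | 18 | 40 | 85 | 180 |
| bin | 6 | 16 | 31 | 59 | 114 | 219 |

## 6 Discussion

Among fixed obstacles, the obstructions to picking are locks, and the optimal knock count is the least number of contacts meeting all of them. Faces determine this number on an open table and in a rectangular bin. Planarity gives an exact algorithm well beyond these two cases. By Theorem 3, hard instances need the blocks to separate both the obstacles and the empty cells.

*Limitations.* All results concern identical grid-aligned blocks and reliable short knocks of single blocks. No algorithm or hardness result is claimed for ray-constrained knocks among obstacles, or for pushes that move several blocks together. The reduction in Theorem 5 places obstacles and empty cells in an unbounded number of separated regions. The complexity when each kind occupies a fixed number of regions, at least two, is not settled here.
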